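# Decomposing Resource Automatic Metric Spaces of Bounded Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Löding showed that the reachability cost of a prefix replacement system with counters is computed by a synchronous B-automaton. We ask which distance functions such automata can compute, when points may be encoded freely and values matter only up to the equivalence of cost functions. We prove a decomposition theorem for all such metric spaces of bounded geometry. At each fixed scale, the space can be cut at random into pieces of radius polynomial in $1/\varepsilon$, so that each edge of that scale is cut with probability at most $\varepsilon$. The degree of the polynomial does not depend on the scale. Hence these spaces contain no expanders and, if all distances are finite, have Yu's property A. The theorem fails for ordinary automatic graphs of bounded degree, and it fails without bounded geometry. The degree of the polynomial can be arbitrarily large, and the asymptotic dimension can be infinite.

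## 1. Introduction

Since the work of Khoussainov and Nerode [KN95], one of the main questions about automatic structures has been which structures have a presentation at all (see [KNRS07]). Graphs of bounded degree have received particular attention, both in logic [KL11] and in group theory [KKM14, BET20]. An automatic presentation of a graph recognizes its edges, but it need not provide a way to measure distances.

Lang and Löding [LL13] introduced *resource automatic structures*, whose relations take values computed by synchronous B-automata. They proved that the reachability cost of a resource prefix replacement system is such a relation. If every rule costs one unit and can be undone, this cost is the distance in the configuration graph. Lang, Löding and Manuel [LLM14] later characterized resource automatic structures by interpretations. We know of no work that asks which geometries these structures can have. The question fits the model, because two metrics are equivalent as cost functions exactly when the identity map is a coarse equivalence between them.

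We study this question for spaces of *bounded geometry*, in which the balls of each radius have uniformly bounded size. These include all graphs of bounded degree. Suppose that the distance of such a space is equivalent to the function of a synchronous B-automaton. Our main result (Theorem 5.5) gives a number $e$ with the following property. For each $r$, every graph whose edges join points at distance at most $r$ can be partitioned at random into pieces of radius $O_r(\varepsilon^{-e})$, cutting each edge with probability at most $\varepsilon$. We assume nothing about the encoding, the number of counters or the correction function.

It follows that finite graphs of this kind have sublinear separators, so they do not form expander families. If all distances are finite, the space has property A and embeds coarsely into Hilbert space. If it is a connected graph, it has positive Hilbert compression. Since $e$ does not depend on $r$, the theorem also excludes every finitely generated group that contains Thompson's group $F$. In contrast, expanders do occur in automatic graphs of bounded degree, even when reachability is automatic too.

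The proof has two parts. The first is a rigidity property. Consider a word that contains a long sequence of blocks with the same idempotent type. After $t$ steps in the graph, all but $O(t)$ blocks at the two ends have been rewritten by a single map from a fixed finite list. The second part turns this property into nested partitions of the space.

Several ingredients come from earlier work. Our first pumping argument adapts Weber's criteria for finite-valued transducers [Web90] to counters. We use Simon's factorization forests [Sim90], and the special role of the ends of idempotent nodes is familiar from the study of polyregular functions [Dou21, Boj23]. The random choice of pieces is that of Calinescu, Karloff and Rabani [CKR05]. Its iteration is a quantitative version of arguments of Ozawa [Oza12] and Davila [Dav19], which derive property A from decompositions of small multiplicity. The lower bound in Section 6 follows Erschler's method for wreath products [Ers03]. Our contribution is the rigidity property for many steps and the construction of decompositions from an arbitrary presentation.

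Section 2 defines the spaces and the problem, and Section 3 recalls cost automata and factorization forests. Section 4 proves the rigidity property. Section 5 constructs the partitions and ends with the main theorem and its consequences. Section 6 shows the limits of the theorem, and Section 7 concludes.

## 2. Resource Automatic Metrics

Our metrics take values in $\mathbb N\cup\{\infty\}$, where $\infty$ means that one point cannot be reached from the other. A graph $G$ is undirected and carries its path metric $d_G$.

A *correction function* is a non-decreasing map $\alpha$ on $\mathbb N\cup\{\infty\}$ that sends $\infty$, and nothing else, to $\infty$. We write $f\approx g$ if $f\le\alpha\circ g$ and $g\le\alpha\circ f$ for some correction function $\alpha$. The *convolution* $x\otimes y$ of two words is obtained by padding the shorter one on the right with a symbol $\diamond$ and reading both in parallel.

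**Definition 2.1.** A metric space $(X,d)$ has *bounded geometry* if, for every $k\in\mathbb N$, there is a common finite bound on the sizes of its balls of radius $k$. It is *coarsely resource automatic* if $X$ can be identified with a regular language in such a way that $d$ is $\approx$-equivalent to $(x,y)\mapsto[\![\mathfrak T]\!](x\otimes y)$ for some B-automaton $\mathfrak T$.

The definition in [LL13] requires equality instead of $\approx$, so our results cover that case as well.

Many examples use an automaton with one counter and no resets. Such an automaton can guess a set $S$ of positions, check a regular condition on $x\otimes y$ and $S$, and count the elements of $S$. It thereby computes the least size of a suitable $S$. For the tree of all words under the prefix order, let $S$ be a final segment of positions outside which $x$ and $y$ agree.

For a second example, write natural numbers in binary with the least significant bit first. An automaton computes the least $j$ such that $\lfloor x/2^j\rfloor$ and $\lfloor y/2^j\rfloor$ differ by at most one, and this value is equivalent to $|x-y|$. Here a single step can change arbitrarily many letters, because of the carry. Steps of this kind are the main difficulty in our proof.

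Hyperbolic groups are also examples. Take a regular language of geodesic normal forms [ECH+92]. The automaton follows the two words while their prefixes stay within a fixed distance, and it counts the remaining positions. Since geodesic triangles are thin, the result is equivalent to the word metric. Finally, the class is closed under direct products, by convolution of the encodings and closure of regular cost functions under maximum.

### 2.1. The Rounding Problem

We describe a partition by a map that sends all points of a piece to a common nearby point.

**Definition 2.2.** An *$(\varepsilon,K)$-rounding* of a graph $G=(V,E)$ is a random map $g:V\to V$ such that

1. $d_G(x,g(x))\le K$ always holds for all $x\in V$, and
2. $\Pr[g(x)\ne g(y)]\le\varepsilon$ for every edge $xy$.

For example, the infinite path has a $(1/K,K)$-rounding for each integer $K\ge1$: cut every $K$-th edge, starting at a random offset.

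**Definition 2.3.** A *graph of scale $r$* in $(X,d)$ is a graph whose vertices belong to $X$ and whose edges join points at distance at most $r$. The space *admits the exponent* $e>0$ if for every $r\in\mathbb N$ there is a constant $c$ such that every graph of scale $r$ has an $(\varepsilon,c\varepsilon^{-e})$-rounding for all $0<\varepsilon\le1$.

The graphs in this definition need not be definable in any way, and $K$ is measured in their own path metric. Our goal is to show that every coarsely resource automatic space of bounded geometry admits some exponent.

## 3. Cost Automata and Factorization Forests

A *simple B-automaton* is a nondeterministic finite automaton with a state set $Q$ and a finite set $\Gamma$ of counters. Each transition increments, resets or ignores each counter. The *value* of a path is the largest number of increments of one counter with no reset of that counter in between. The value of a word is the least value of an accepting run, or $\infty$ if there is none. The value of a concatenation of paths is at most the sum of their values.

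**Theorem 3.1** (see [Col09]). *Every B-automaton can be effectively transformed into a simple B-automaton that computes an $\approx$-equivalent function.*

Until the end of Section 5, fix a coarsely resource automatic space $(X,d)$ of bounded geometry. Fix also a simple automaton $\mathfrak T$ and a correction function $\alpha$ that witness this.

We normalize $\mathfrak T$ in three steps. First, a product with a finite automaton makes it accept only convolutions of words from $X$. Second, a new final state allows it to read any number of letters $(\diamond,\diamond)$ at the end, without counter operations. Third, we delete all states that lie on no accepting run.

From now on, the alphabet $\Sigma$ includes $\diamond$. For words $x,y\in\Sigma^*$ of equal length, $f(x,y)$ denotes the value of $x\otimes y$. Bounded geometry and the triangle inequality give the following two properties.

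- **(F)** For every $k$, the size of $\{y: f(x,y)\le k\}$ is bounded independently of $x$.
- **(T)** For every $k$ there is a $k'$ such that $f(x,y)\le k$ and $f(y,z)\le k$ imply $f(x,z)\le k'$.

Let $\chi$ be a morphism from $\Sigma^*$ to a finite monoid. A *$\chi$-chain* in a word $x$ is a sequence $u_1,\dots,u_m$ of consecutive nonempty factors that all have the same idempotent image. Every nonempty product of the $u_i$ then has this image too.

A word has *height* at most $0$ if it is a letter. It has height at most $h+1$ if it is a concatenation of words of height at most $h$ that either are at most two in number or form a $\chi$-chain.

**Theorem 3.2** (Factorization forests, see [Sim90]). *For every $\chi$ there is an $H$ such that every nonempty word has height at most $H$.*

## 4. Rigidity of Resource Transducers

We first extract a finite list of word functions from $\mathfrak T$. We then show that one step of bounded cost acts on the middle of a chain by one of these functions. Finally, we show that the same list suffices for any number of steps.

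### 4.1. Stable Loops

A loop of $\mathfrak T$ is *stable* if it resets every counter that it increments. Concatenations of stable loops at the same state are stable. If $\lambda$ is stable, every power of $\lambda$ has at most twice the value of $\lambda$. Stable loops can therefore be pumped at bounded cost, and (F) leaves them no freedom.

**Lemma 4.1.** *Suppose there are a stable loop at $p$ on $w\otimes a$, a path from $p$ to $q$ on $w\otimes b$, and a stable loop at $q$ on $w\otimes c$, where all four words have equal length. Then $a=b=c$.*

*Proof.* Choose a path from an initial state to $p$, say on $x'\otimes y'$, and a path from $q$ to a final state, say on $x''\otimes y''$. For $0\le i<n$, the values
$$f\big(x'w^nx'',\ y'a^i\,b\,c^{\,n-1-i}y''\big)$$
are bounded independently of $i$ and $n$. If $n$ is large, (F) gives $i<j$ for which the second arguments coincide. Comparing their factors at copy $i+1$ of $w$ gives $b=a$. Comparing them at copy $j+1$ gives $c=b$. ∎

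Let $D_p$ be the set of words $w$ for which there is a stable loop at $p$ on some $w\otimes a$. Lemma 4.1 with $q=p$ shows that $a$ is unique, and we call it $\sigma_p(w)$. The map $\sigma_p$ preserves length and satisfies
$$\sigma_p(uv)=\sigma_p(u)\sigma_p(v)\qquad\text{for }u,v\in D_p. \tag{1}$$
Its graph is regular, because a finite automaton can record which counters a path has incremented and which it has reset.

Let $E_{pq}$ be the regular set of words $w$ for which some path from $p$ to $q$ reads $w$ in the first component. We fix two morphisms to finite monoids:

- $\varphi$ recognizes all the languages $D_p$ and $E_{pq}$.
- $\psi$ recognizes all the languages $\varphi^{-1}(s)$ and $\{w\in D_p:\varphi(\sigma_p(w))=s\}$.

Every $\psi$-chain is a $\varphi$-chain. Moreover, if the members of a $\psi$-chain lie in $D_p$, then by (1) their images under $\sigma_p$ form a $\varphi$-chain. Both morphisms depend only on $\mathfrak T$.

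### 4.2. Single Steps

Let $u_1,\dots,u_m$ be a chain in $x$, and let $|y|=|x|$. *Block $i$* of $y$ is the factor of $y$ at the positions of $u_i$. *Boundary $i$* is the point just after block $i$, and boundary $0$ is the point just before block $1$. We write $y[v]_\ell$ for the word obtained by inserting $v$ into $y$ at boundary $\ell$. Put
$$L(k)=|Q|(k+1)^{|\Gamma|}+1.$$

**Lemma 4.2.** *Let $f(x,y)\le k$ and $L=L(k)$. Let $u_1,\dots,u_m$ be a $\varphi$-chain in $x$ with $m>2L$. Then there is a state $p$ with $u_1,\dots,u_m\in D_p$ such that:*

*(i) block $i$ of $y$ is $\sigma_p(u_i)$ whenever $L<i\le m-L$;*

*(ii) for all $L\le\ell\le m-L$ and all $w\in D_p$, we have $\sup_n f\big(x[w^n]_\ell,\ y[\sigma_p(w)^n]_\ell\big)<\infty$.*

*Proof.* Take an accepting run of value at most $k$. It has at most $L-1$ different combinations of state and counter values, so two of the boundaries $0,\dots,L-1$ carry the same combination. The loop between them is stable, since a counter that is incremented and never reset would have grown. Let $i_0$ be one of these two boundaries and $p$ its state. In the same way we find a boundary $j_0\ge m-L+1$ whose state $q$ has a stable loop on a nonempty product of blocks.

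All nonempty products of the $u_i$ have the same image under $\varphi$. They therefore all belong to $D_p$, to $D_q$ and to $E_{pq}$. Apply Lemma 4.1 to $u_{i_0+1}\cdots u_{j_0}$ and the part of the run between $i_0$ and $j_0$. Together with (1), it shows that block $i$ of $y$ is $\sigma_p(u_i)$ for $i_0<i\le j_0$. This proves (i).

For (ii), we replace that part of the run. Use stable loops at $p$ on $u_{i_0+1},\dots,u_{j_0-1}$, followed by a path from $p$ to $q$ on $u_{j_0}$. By Lemma 4.1, this last path reads $\sigma_p(u_{j_0})$ in its second component. The new run is thus an accepting run on $x\otimes y$, and it is in state $p$ at boundary $\ell$. Inserting $n$ copies of a stable loop on $w\otimes\sigma_p(w)$ there increases its value by an amount bounded independently of $n$. ∎

### 4.3. Sequences of Steps

There are two direct ways to apply Lemma 4.2 to a walk of length $t$, and neither is good enough. Applying it to each step gives up to $|Q|^t$ compositions of the maps $\sigma_p$. Applying it to the two endpoints discards a number of blocks that depends on the correction function. The next lemma avoids both losses. Its proof uses (T) only on a pumped word, where the size of $k'$ does not matter.

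**Lemma 4.3** (Rigidity). *Let $t\ge1$ and $L=L(k)$. Let $x=y_0,y_1,\dots,y_t$ satisfy $f(y_{j-1},y_j)\le k$ for all $j$. Let $u_1,\dots,u_m$ be a $\psi$-chain in $x$ with $m>2Lt$. Then there is a state $p$ such that block $i$ of $y_t$ is $\sigma_p(u_i)$ whenever $Lt<i\le m-Lt$.*

*Proof.* Put $w=u_1\cdots u_m$ and $\ell=\lfloor m/2\rfloor$, so that $Lt\le\ell\le m-Lt$. All insertions below take place at boundary $\ell$. We show by induction on $j=1,\dots,t$ that there is a state $p$ with $w,u_1,\dots,u_m\in D_p$ such that

- (a) block $i$ of $y_j$ is $\sigma_p(u_i)$ whenever $Lj<i\le m-Lj$, and
- (b) $\sup_n f\big(x[w^n],\ y_j[\sigma_p(w)^n]\big)<\infty$.

**(base case)** For $j=1$, this is Lemma 4.2.

**(induction step)** Let $p$ be the state for some $j<t$. The blocks $Lj+1,\dots,m-Lj$ of $y_j$ form a $\varphi$-chain with more than $2L$ members. Apply Lemma 4.2 to this chain and the pair $(y_j,y_{j+1})$, and let $q$ be the resulting state.

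The word $\sigma_p(w)$ and all the words $\sigma_p(u_i)$ have the same image under $\varphi$, so they all lie in $D_q$. Write $\tau=\sigma_q\circ\sigma_p$. By Lemma 4.2, block $i$ of $y_{j+1}$ is $\tau(u_i)$ whenever $L(j+1)<i\le m-L(j+1)$, where $L(j+1)$ denotes the product of $L$ and $j+1$. The same lemma gives
$$\sup_n f\big(y_j[\sigma_p(w)^n],\ y_{j+1}[\tau(w)^n]\big)<\infty.$$
Combining this with (b) and (T), we obtain a number $k^*$ such that
$$f\big(x[w^n],\ y_{j+1}[\tau(w)^n]\big)\le k^*\qquad\text{for all }n. \tag{2}$$

Now choose $n>2L(k^*)$. The $n$ inserted copies of $w$ form a $\varphi$-chain. Lemma 4.2(i), applied to this chain and the pair in (2), yields a state $p'$ with $w\in D_{p'}$ and $\sigma_{p'}(w)=\tau(w)$. The $u_i$ have the same image as $w$, so they lie in $D_{p'}$ as well.

By (1), both sides of $\sigma_{p'}(w)=\tau(w)$ factor block by block. Since lengths are preserved, $\sigma_{p'}(u_i)=\tau(u_i)$ for every $i$. Hence $p'$ satisfies (a) for $j+1$, and (2) is (b). ∎

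## 5. Constructing Roundings

We first treat a finite graph $G=(V,E)$ of scale $r$. Pad its vertices to a common length $n\ge1$, and put $[n]=\{1,\dots,n\}$. With $k=\alpha(r)$, we have $f(x,y)\le k$ whenever $x$ and $y$ are equal or adjacent.

Let $L=L(k)$ and $C=\max(|Q|,|\Sigma|)$. Heights refer to $\psi$, and $H$ is the bound from Theorem 3.2. Only $L$ depends on $r$. We write $B_t(x)$ for the ball of radius $t$ around $x$ in $G$.

### 5.1. Thin Intervals

An interval $J\subseteq[n]$ is *thin* for a set $B\subseteq\Sigma^n$ if the words in $B$ have at most $C$ different restrictions to $J$. Single positions and the empty interval are always thin.

**Lemma 5.1.** *Let $x\in V$ and $t\ge1$.*

*(i) Suppose $x$ has height at most $h+1$ on an interval $I$. Then $I$ is a disjoint union of one interval that is thin for $B_t(x)$ and at most $2Lt$ intervals on which $x$ has height at most $h$.*

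*(ii) The set $[n]$ can be partitioned into at most $(3Lt)^H$ intervals that are thin for $B_t(x)$.*

*Proof.* For (i), factor $x|_I$ as in the definition of height. If there are at most $2Lt$ factors, take the thin interval to be empty. Otherwise the factors form a $\psi$-chain, and we remove the first and the last $Lt$ of them. Every vertex of $B_t(x)$ is reached in exactly $t$ steps if we allow repetitions. By Lemma 4.3, its restriction to the remaining interval is determined by a state of $\mathfrak T$.

Part (ii) follows by induction on the height, using $1+2Lt\cdot a\le3Lt\cdot a$ for $a\ge1$. ∎

Nearby words can have unrelated factorizations, so the endpoints of these intervals may vary widely within a ball. We will move the endpoints to a small set of positions that depends only on the ball.

For $B\subseteq\Sigma^n$, let $P(B)$ be the set of positions $b$ with the following property. For some $a\le b$, there are $C+1$ words in $B$ that are pairwise distinct on $[a,b]$ but not pairwise distinct on $[a,b-1]$.

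**Lemma 5.2.** *The following hold.*

*(i) If $B\subseteq B'$, then $P(B)\subseteq P(B')$.*

*(ii) Every interval disjoint from $P(B)$ is thin for $B$.*

*(iii) If $[n]$ is partitioned into $m$ intervals that are thin for $B$, then $|P(B)|\le C^2m$.*

*Proof.* Part (i) is immediate.

For (ii), suppose that $C+1$ words of $B$ are pairwise distinct on $[a,b']$. The least $b$ for which they are pairwise distinct on $[a,b]$ belongs to $P(B)\cap[a,b']$.

For (iii), let $b\in P(B)$ lie in the thin interval $J$, and take $a$ and $C+1$ words as in the definition. Since $J$ is thin, $a$ lies to the left of $J$. Two of the words agree on $[a,b-1]$ and differ at $b$. Thus $b$ is the first position at which two of the at most $C$ restrictions to $J$ differ. There are at most $C^2$ such positions in $J$. ∎

### 5.2. Nested Partitions

We now fix the letters of a word in stages. Each stage fixes the letters in some thin intervals and lowers the height of what remains. The number of intervals at a stage depends only on the radii of the earlier stages. This will allow us to choose each radius large enough to compensate for that number.

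**Proposition 5.3.** *There is a constant $c_1$, depending only on $C,H,L$, with the following property. For all integers $K_1,\dots,K_{H+1}\ge2$ there are partitions $\mathcal P_0,\dots,\mathcal P_{H+1}$ of $V$ such that:*

*(i) $\mathcal P_0=\{V\}$, each $\mathcal P_i$ refines $\mathcal P_{i-1}$, and $\mathcal P_{H+1}$ consists of singletons;*

*(ii) within any one class of $\mathcal P_{i-1}$, every ball of radius $K_i$ meets at most $M_i$ classes of $\mathcal P_i$, where*
$$\ln M_i=c_1K_1\cdots K_{i-1}\ln K_i.$$

*Proof.* Put $s_0=1$ and $s_i=4LK_is_{i-1}$. For each $x\in V$ we define sets
$$[n]=W_0(x)\supseteq W_1(x)\supseteq\dots\supseteq W_H(x)\supseteq W_{H+1}(x)=\emptyset.$$
For $i\le H$, the set $W_i(x)$ will be covered by at most $s_i$ intervals on which $x$ has height at most $H-i$. For $i=0$ this holds by Theorem 3.2.

Let $1\le i\le H$, and put $B=B_{2K_i}(x)$. Apply Lemma 5.1(i) with $t=2K_i$ to each interval in the cover of $W_{i-1}(x)$. This gives at most $s_{i-1}$ thin intervals and at most $s_i$ intervals of height at most $H-i$.

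Enlarge each nonempty thin interval $J$ to the open interval $J^+=(a,b)$ defined as follows. The point $a$ is the last element of $P(B)\cup\{0\}$ before $J$, and $b$ is the first element of $P(B)\cup\{n+1\}$ after $J$. By Lemma 5.2(ii), $J^+$ is a union of three thin intervals, so $B$ has at most $C^3$ restrictions to $J^+$. Obtain $W_i(x)$ by removing all the intervals $J^+$ from $W_{i-1}(x)$. It is covered as required.

Two vertices $x,y$ lie in the same class of $\mathcal P_i$ if they lie in the same class of $\mathcal P_{i-1}$, satisfy $W_i(x)=W_i(y)$, and agree outside this set. This gives (i).

For (ii), first let $i\le H$. Fix $A\in\mathcal P_{i-1}$ and $z\in V$, and put $Z=A\cap B_{K_i}(z)$. All words in $A$ have the same set $W_{i-1}$ and agree outside it.

We count the possible sets $W_i(x)$ for $x\in Z$. Since $B_{2K_i}(x)\subseteq B_{3K_i}(z)$, Lemma 5.2(i) shows that all endpoints used for $x$ lie in
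$$P(B_{3K_i}(z))\cup\{0,n+1\}.$$
By Lemmas 5.1(ii) and 5.2(iii), this set has at most $R=C^2(9LK_i)^H+2$ elements. Hence $W_i$ takes at most $R^{2s_{i-1}}$ values on $Z$.

Fix one of these values $W$, attained at some $x_0\in Z$. We have $Z\subseteq B_{2K_i}(x_0)$, and $W_{i-1}\setminus W$ is contained in the enlarged intervals of $x_0$. The words in $Z$ therefore have at most $C^{3s_{i-1}}$ restrictions to $W_{i-1}\setminus W$. Altogether, $Z$ meets at most $(R^2C^3)^{s_{i-1}}$ classes of $\mathcal P_i$.

For $i=H+1$, the set $W_H$ has at most $s_H$ positions, so a class of $\mathcal P_H$ has at most $C^{s_H}$ elements. Since $s_{i-1}=(4L)^{i-1}K_1\cdots K_{i-1}$, both bounds have the stated form. ∎

### 5.3. Roundings of Resource Automatic Spaces

The partitions themselves may cut many edges. We smooth them by letting each vertex choose a nearby class at random, in the manner of [CKR05].

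**Lemma 5.4.** *Suppose that the $K_i$ in Proposition 5.3 are even and satisfy $K_i\ge2K_{i-1}$ for $i\geq2$. Then $G$ has an $(\varepsilon,K_{H+1})$-rounding with*
$$\varepsilon=\sum_{i=1}^{H+1}\frac{4\ln M_i}{K_i}.$$

*Proof.* For each $i$, choose a radius $\rho_i\in\{K_i/2,\dots,K_i-1\}$ and a linear order on $\mathcal P_i$. All choices are uniform and independent. Put $A_0(x)=V$. Let $A_i(x)$ be the first class of $\mathcal P_i$ that is contained in $A_{i-1}(x)$ and meets $B_{\rho_i}(x)$. Such a class exists because the radii increase. Let $g(x)$ be the only element of $A_{H+1}(x)$. Then $d_G(x,g(x))\le K_{H+1}$.

Let $xy$ be an edge. Condition on the choices before stage $i$, and assume that $A_{i-1}(x)=A_{i-1}(y)=A$. Let $n_\rho$ be the number of classes of $\mathcal P_i$ inside $A$ that meet $B_\rho(x)$. For $K_i/2-1\le\rho\le K_i$ we have $1\le n_\rho\le M_i$. The lower bound is clear for $i=1$, and otherwise it follows from $\rho_{i-1}\le K_i/2-1$.

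Suppose that $\rho_i=\rho$. Both $B_\rho(x)$ and $B_\rho(y)$ contain $B_{\rho-1}(x)$ and are contained in $B_{\rho+1}(x)$. So $A_i(x)=A_i(y)$ whenever the first of the $n_{\rho+1}$ classes is one of the $n_{\rho-1}$ classes. This fails with probability
$$1-\frac{n_{\rho-1}}{n_{\rho+1}}\le\ln n_{\rho+1}-\ln n_{\rho-1}.$$
The sum over the $K_i/2$ values of $\rho$ telescopes and is at most $2\ln M_i$. Thus $x$ and $y$ are first separated at stage $i$ with probability at most $4\ln M_i/K_i$. Summing over $i$ proves the lemma. ∎

It remains to choose the radii and to pass to infinite graphs.

**Theorem 5.5.** *Every coarsely resource automatic metric space of bounded geometry admits an exponent. One may take $e=2^{H+1}$.*

*Proof.* Fix $r$, and let $G$ be a finite graph of scale $r$. For an even number $\kappa\ge2$, put $K_i=\kappa^{2^{i-1}}$. Then $K_i=\kappa K_1\cdots K_{i-1}$, and the probability in Lemma 5.4 is
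$$\sum_{i=1}^{H+1}\frac{4c_12^{i-1}\ln\kappa}{\kappa}\le\frac{c_2}{\sqrt\kappa},$$
where $c_2\ge1$ depends only on $C,H,L$. Given $0<\varepsilon\le1$, let $\kappa$ be the least even number with $\kappa\ge(c_2/\varepsilon)^2$. Then $\kappa\le3(c_2/\varepsilon)^2$, and hence
$$K:=K_{H+1}=\kappa^{2^H}\le c\,\varepsilon^{-2^{H+1}}$$
with $c$ independent of $G$ and $\varepsilon$.

Now let $G=(V,E)$ be infinite. Exhaust $V$ by an increasing sequence of finite sets. Round each induced subgraph, and extend the resulting maps by the identity. This gives probability measures on the space $\prod_{x\in V}B_K(x)$, which is compact and metrizable because the balls are finite. A subsequence converges weakly. Each event $g(x)\ne g(y)$ is both open and closed, so the limit is an $(\varepsilon,K)$-rounding. ∎

A space of bounded geometry with finite distances has *property A* if the following holds [HR00]. For all $r$ and $\varepsilon>0$ there are a radius $S$ and probability measures $\mu_x$, each supported within distance $S$ of $x$, such that $\|\mu_x-\mu_y\|_1\le\varepsilon$ whenever $d(x,y)\le r$. Such spaces embed coarsely into Hilbert space [Yu00].

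**Corollary 5.6.** *Let $(X,d)$ be coarsely resource automatic and of bounded geometry. Let $e$ be as above and fix $r$. The constants below may depend on $X$ and $r$.*

*(i) For every $0<\varepsilon\le1$ and every finite graph of scale $r$, one can delete at most a fraction $\varepsilon$ of the edges so that all components have size $2^{O(\varepsilon^{-e})}$.*

*(ii) From a graph of scale $r$ with $N\geq2$ vertices, one can delete $O(N/(\log N)^{1/e})$ edges so that all components have size at most $N/2$. In particular, graphs of scale $r$ do not form an expander family.*

*(iii) If all distances are finite, then $(X,d)$ has property A.*

*(iv) Every connected graph $G$ of scale $r$ has Hilbert compression at least $1/(2e)$. That is, for each $\eta<1/(2e)$ there is a Lipschitz map $\Phi$ from $G$ to Hilbert space with $\|\Phi(x)-\Phi(y)\|\ge d_G(x,y)^\eta$ for all sufficiently distant $x,y$.*

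*Proof.* Graphs of scale $r$ have uniformly bounded degree.

For (i), some outcome $g$ of a rounding cuts at most a fraction $\varepsilon$ of the edges. Each fibre of $g$ lies in a ball of radius $O(\varepsilon^{-e})$.

For (ii), apply (i) to large $N$, taking $\varepsilon$ to be a suitable constant multiple of $(\log N)^{-1/e}$.

For (iii), round the graph that joins all pairs at distance at most $r$, and let $\mu_x$ be the distribution of $g(x)$. Then $\|\mu_x-\mu_y\|_1\le2\varepsilon$ on edges, and $\mu_x$ is supported within distance $rK$ of $x$.

For (iv), take a $(4^{-j},c4^{je})$-rounding for each $j\ge1$. Let $\xi_j(x)\in\ell^2(V)$ be the pointwise square root of the distribution of $g(x)$. It is a unit vector, and $\|\xi_j(x)-\xi_j(y)\|^2\le2\cdot4^{-j}$ on edges. Fix a vertex $x_0$ and put
$$\Phi(x)=\bigoplus_{j\ge1}\frac{2^j}{j}\big(\xi_j(x)-\xi_j(x_0)\big).$$
This map is Lipschitz because $\sum_j j^{-2}$ converges. If $d_G(x,y)>2c4^{je}$, then $\xi_j(x)$ and $\xi_j(y)$ have disjoint supports, so $\|\Phi(x)-\Phi(y)\|\ge2^j/j$. Taking the largest such $j$ gives the claim. ∎

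**Remark 5.7.** Bounded geometry can be decided from a presentation. It is equivalent to (F), and (F) implies the conclusion of Lemma 4.1. Conversely, that conclusion is all that the proof of Lemma 4.2 uses. Repeating the proof of Lemma 5.1 with Lemma 4.2 in place of Lemma 4.3 then gives $|\{y:f(x,y)\le k\}|\le C^{(3L(k))^H}$, which is (F). Finally, the counterexamples $(w,a,b,c)$ to Lemma 4.1 form an effectively regular language over $\Sigma^4$, whose emptiness is decidable.

## 6. Limits of the Decomposition and Wreath Products

We first show that neither hypothesis of Theorem 5.5 can be weakened in the obvious way.

**Proposition 6.1.**

*(i) There is an automatic graph of bounded degree, with automatic reachability relation, that is not coarsely resource automatic under any encoding.*

*(ii) There is a resource automatic metric space whose balls are all finite and which contains every finite connected graph isometrically.*

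*Proof.* For (i), take the disjoint union of the graphs on $(\mathbb Z/2^n\mathbb Z)^2$ in which $(x,y)$ is adjacent to
$$(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).$$
These graphs are connected and form an expander family (see [HLW06, Section 8]). With $n$-bit encodings, the edge relation is automatic and reachability is equality of length. Corollary 5.6(ii) gives the claim.

For (ii), take the language $(a^*ba^*\#)^*$. Two words have distance $\infty$ unless their symbols $\#$ occupy the same positions. In that case, their distance is the largest displacement between corresponding letters $b$. One counter computes this exactly: it counts between the two corresponding letters $b$ and is reset at $\#$. A connected graph $G$ with vertices $v_1,\dots,v_m$ embeds isometrically by
$$v\mapsto\prod_{j=1}^m a^{d_G(v,v_j)}\,b\,a^{m-d_G(v,v_j)}\,\#.\qquad∎$$

We now show that no single exponent works for all spaces. For $h\ge1$, an *$h$-configuration* is a finite ordered tree with all leaves at depth $h$, in which every inner node has one *selected* child. The root is *active*, and so is the selected child of every active node. A move shifts the selection at one active inner node to an adjacent child.

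The moves define a graph $G_h$ of degree at most $2h$. Let $G_{h,m}$ be its subgraph on the configurations in which every inner node has $m$ children.

**Lemma 6.2.** *The graph $G_h$ is coarsely resource automatic, by an automaton with one counter and no resets.*

*Proof.* Encode configurations by bracketed words, with a mark on the first letter of each selected child. Since the depth is bounded, the encodings form a regular language. Moves do not change the underlying tree.

For configurations $x,y$ with the same underlying tree, a *cover* is a set $S$ of nodes with three properties:

- It contains the root and is closed under taking parents.
- For each inner node in $S$, its children in $S$ form an interval that contains the children selected in $x$ and in $y$.
- Each inner node outside $S$ has the same selected child in $x$ and in $y$.

This is a regular condition on $x\otimes y$ and $S$. An automaton of the stated kind therefore computes the least size $s(x,y)$ of a cover, with value $\infty$ if the trees differ.

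Given a cover, transform $x$ into $y$ recursively, starting at the root. At an inner node of $S$, move the selection to the left end of its interval. Then sweep to the right end, treating each child on the way, and finally move to the child selected in $y$. This takes at most $3|S|$ moves in total.

Conversely, consider a path of length $t$ from $x$ to $y$. The nodes that are active at some time form a cover, because selections change only at active nodes and only by one place. This cover has at most $h+1+ht$ elements. Hence $s\approx d_{G_h}$. ∎

The next lemma adapts the counting method of [Ers03].

**Lemma 6.3.** *Suppose that, for some $c$ and $e$, every $G_{h,m}$ with $m\geq1$ has an $(\varepsilon,c\varepsilon^{-e})$-rounding for all $0<\varepsilon\le1$. Then $e>h-1$.*

*Proof.* Let $\nu\ge2$ be an integer. Put $\varepsilon=1/(2h\nu)$ and $K=c\varepsilon^{-e}$, and choose $m>2K+1$. If $G_{h,m}$ has $N$ vertices, it has at most $hN$ edges. So some outcome of the rounding cuts at most $\varepsilon hN$ edges. One of its nonempty fibres $A$ then has at most $2h\varepsilon|A|=|A|/\nu$ outgoing edges. Since $A$ lies in a ball of radius $K$, we have $|A|\le(2h+1)^K$.

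A *line* is a set of $m$ configurations obtained by varying the selection at one active inner node. Every edge belongs to exactly one line. The two ends of a line have distance $m-1>2K$, so every line that meets $A$ contains an outgoing edge. Thus at most $|A|/\nu$ lines meet $A$.

As long as some line meets the current set in at least one but fewer than $\nu$ points, delete those points. Each line is used at most once, so fewer than $|A|$ points are deleted. The remaining nonempty set is *rich*: every line that meets it does so in at least $\nu$ points.

We show by induction on $h$ that a nonempty rich set has at least $a_h=\nu^{\nu^{h-1}}$ elements.

**(base case)** For $h=1$, the whole graph is a single line.

**(induction step)** Forget the selection at the root, and let $Y$ be the resulting set of $m$-tuples of $(h-1)$-configurations. Each tuple in $Y$ occurs with at least $\nu$ selections at the root. Fix one of them, and vary only the selected subtree within the rich set. The subtrees that occur form a nonempty rich set in $G_{h-1,m}$. So each tuple has at least $\nu$ coordinates in each of which it can be varied within $Y$ through at least $a_{h-1}$ values.

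Any nonempty set of tuples with this property has at least $a_{h-1}^{\nu}=a_h$ elements. To see this, choose one tuple and one such coordinate. Fixing that coordinate gives at least $a_{h-1}$ disjoint nonempty slices, each of which has the property with $\nu-1$ in place of $\nu$. Induction on the number of such coordinates gives the bound.

We conclude that
$$\nu^{h-1}\ln\nu\le K\ln(2h+1)=c\,(2h\nu)^e\ln(2h+1).$$
This holds for all $\nu$, so $e>h-1$. ∎

**Theorem 6.4.** *For each $h\geq1$ there is a connected, coarsely resource automatic graph of bounded degree that admits no exponent $e\le h-1$. For $h=2$, this graph has infinite asymptotic dimension.*

*Proof.* By the proof of Lemma 6.2, the components of $G_h$ correspond to the underlying trees. In each component, call the configuration that always selects the first child its *base*. Add a disjoint copy of the prefix tree of all words, and join each base by one edge to its encoding in that tree. The new graph is connected and has bounded degree, and the components of $G_h$ are isometrically embedded in it.

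For a configuration $x$, let $\iota x$ be its base and $\pi x$ the attached tree vertex. On tree vertices, let both maps be the identity. Both maps are automatic. Let $d_T$ be the tree distance. Let $d$ be the distance of $G_h$, extended by treating the tree vertices as isolated. The distance of the new graph is equivalent to
$$\min\big(d(x,y),\ \max(d(x,\iota x),\,d_T(\pi x,\pi y),\,d(\iota y,y))\big).$$
This expression is definable in the logic FO+RR. Over resource automatic structures, FO+RR-definable functions are computed up to $\approx$ by synchronous B-automata [LL13, Section 4]. So the new graph is coarsely resource automatic, and Lemma 6.3 gives the bound on the exponent.

For $h=2$, consider the configurations whose root has $j$ children with $m$ leaves each and selects its first child. They correspond to the points of $[m]^j$. Their distance is at least the $\ell^1$-distance and exceeds it by at most $2j$. The graph thus contains arbitrarily large $j$-dimensional cubes, with distortion depending only on $j$. By Lebesgue's covering theorem, its asymptotic dimension is at least $j$, for every $j$. ∎

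Because the exponent in Theorem 5.5 does not depend on the scale, the same graphs give an obstruction for groups.

**Corollary 6.5.** *No finitely generated group that contains Thompson's group $F$ has a coarsely resource automatic word metric.*

*Proof.* Let $\Lambda_0$ be the trivial group and $\Lambda_h=\Lambda_{h-1}\wr\mathbb Z$. Generate $\Lambda_h$ by the shift and the generators of $\Lambda_{h-1}$ at coordinate $0$. Then $G_{h,m}$ is a subgraph of its Cayley graph: the selection at the root is the position in $\mathbb Z$, and the subtrees give the entries at coordinates $1,\dots,m$.

In the standard action of $F$ on the real line, the copy of $F$ supported in $[0,1]$ and the translation by $1$ generate $F\wr\mathbb Z$. Hence $F$ contains every $\Lambda_h$.

Suppose that a group containing $F$ admits the exponent $e$, and choose $h\ge e+1$. If $r$ bounds the word lengths of the generators of $\Lambda_h$, then all $G_{h,m}$ are graphs of scale $r$. This contradicts Lemma 6.3. Theorem 5.5 now gives the claim. ∎

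## 7. Conclusion

Computing distances with a B-automaton restricts a graph far more than recognizing its edges with a finite automaton. Under bounded geometry, it forces random decompositions of polynomial radius, whatever the encoding. The reason is that any number of steps acts on the middle of an idempotent chain through one fixed finite list of maps.

Our theorem is a necessary condition, and we have not characterized the coarsely resource automatic spaces. Section 6 suggests a candidate for a sharper condition: does every coarsely resource automatic graph of bounded degree map injectively and with bounded stretch into an iterated wreath product of $\mathbb Z$? We also do not know whether a finitely generated group of infinite asymptotic dimension, such as $\mathbb Z\wr\mathbb Z$, can be coarsely resource automatic. Finally, our proof uses the symmetry of the distance and the order of positions in a word. It leaves directed reachability costs and presentations by tree automata open.
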